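# Which ϕ-Divergences Have a Conic Quadratic Robust Counterpart?

Claude

*Autonomous unpublished manuscript*

In this paper we determine all ϕ-divergences for which a robust linear constraint has an exact conic quadratic reformulation. The uncertainty region is a divergence ball around a strictly positive vector of empirical frequencies, and ϕ is finite and convex on $(0,\infty)$. A reformulation exists for every such ball if and only if, for some constants $a$, $c\ge0$ and $k\in[0,1]$, the function $\operatorname{sn}(c(\phi(t)-at),k)/c$ is semialgebraic on compact subintervals of its domain. Here sn is Jacobi's elliptic sine, and $c=0$ is read as a limit. Besides the algebraic and logarithmic divergences, this criterion admits a circular and an elliptic family. Semidefinite programming adds no others. For analytic ϕ and at least five scenarios we decide the question for each individual ball, and we show that this criterion fails for four scenarios. Under additional regularity assumptions we also bound the size of the reformulation from above and below.

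*Key words*: robust optimization; ϕ-divergence; conic quadratic representation; algebraic addition theorem

## 1. Introduction

Ben-Tal et al. (2013) proposed ϕ-divergence balls as uncertainty regions for estimated probabilities and studied the tractability of the resulting robust counterparts. Their Table 4 lists nine divergences. Six are assigned a linear or conic quadratic program. For the other three (Kullback–Leibler, Burg entropy and the J-divergence) they provide a self-concordant barrier. We ask what rule lies behind such a table: for which ϕ is the robust counterpart conic quadratic?

A first guess is that ϕ must be piecewise algebraic. This guess ignores two features of the model. The radius of the ball is fixed, so only one sublevel set of the divergence has to be represented. Moreover, the center consists of sample frequencies, which are rational. For the Burg entropy, these features turn the divergence constraint into a bound on a geometric mean, and such a bound is conic quadratic. The transcendence of ϕ therefore proves nothing by itself.

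The main contribution of this paper is a complete answer, for centers with positive entries.

- All empirical balls of ϕ have a conic quadratic counterpart exactly when ϕ belongs to one of four families: algebraic, logarithmic, circular or elliptic. No smoothness or strict convexity is assumed (Theorem 1).
- For analytic ϕ, a single semialgebraic ball with at least five scenarios, other than the whole simplex, already forces ϕ into one of these families. Outside the algebraic family its center must be rational (Theorem 2).
- In the three transcendental families, $O(m\log(2N/m))$ cones suffice for $m$ scenarios and $N$ observations, if ϕ has finitely many pieces and is strongly convex on bounded intervals. For analytic nonaffine ϕ in these families, some balls need order $m+\log N$ cones (Theorem 3).

For example, the divergence function

$$\phi(t)=\frac{t-1}{\sqrt2}-\int_1^t\frac{ds}{\sqrt{s^3+s}} \tag{1}$$

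is not elementary, yet all its empirical robust counterparts are conic quadratic. The sum of the Burg entropy and the modified $\chi^2$-distance lacks this property, although both summands have it.

Several lines of earlier work are relevant. Kuhn et al. (2025) survey reformulations for particular divergences. Sufficiency for the algebraic family follows from the planar theorem of Scheiderer (2021). The Burg case follows from the standard representation of geometric means (Ben-Tal and Nemirovski 2001); see Van Parys et al. (2021) for this uncertainty region. Wang (2022) and Blanco and Martínez-Antón (2023) study the size of representations of geometric means. We know of no earlier necessary and sufficient condition on ϕ, and of no earlier treatment of the circular and elliptic families.

Our necessity proof rests on Weierstrass's theorem on algebraic addition laws, which also underlies the classification of Nash groups by Madden and Stanton (1992) and Baro et al. (2017). Extracting a group from an algebraic relation is an established idea; see Elekes and Szabó (2012) and Beloshapka (2026). For sufficiency it is not enough to show that the ball is semialgebraic, because convex semialgebraic sets need not be semidefinite representable (Scheiderer 2018). Scheiderer (2025) obtains conic quadratic representations for compact convex semialgebraic sets with Nash-smooth, strictly positively curved boundary. Divergence balls can have corners, flat pieces and vanishing curvature, and our proof covers all of these.

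In §2 and §3 we collect tools concerning conic representations and Jacobi functions. The classification is proved in §4 and the size bounds in §5. Examples follow in §6, and §7 lists open questions. Two technical lemmas are proved in the appendix.

## 2. Introduction to Conic Quadratic Representations

Let $\phi:(0,\infty)\to\mathbb R$ be convex with $\phi(1)=0$, and put $\phi(0)=\lim_{t\downarrow0}\phi(t)$, possibly $+\infty$. Let $e$ be the vector of ones. Throughout, $q\in\mathbb R^m$ is a probability vector with $q>0$, and $\rho>0$. Define

$$I_\phi(p,q)=\sum_iq_i\phi(p_i/q_i),\qquad U(q,\rho)=\{p\ge0\mid e^Tp=1,\ I_\phi(p,q)\le\rho\},$$

$$R(q,\rho)=\{(z,\beta)\mid z^Tp\le\beta\ \ \forall p\in U(q,\rho)\}.$$

The feasible set of a robust linear constraint with uncertainty region $U$ is an affine preimage of $R$.

Let $\mathbb L$ be the three-dimensional Lorentz cone. A set is *conic quadratic representable* (CQr) with *size* $s$ if it has the form

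$$\{x\mid\exists y:\ Ax+By+b\in\mathbb L^s\times\{0\}\},$$

with real data. Larger Lorentz cones and linear inequalities reduce to this form. Every CQr set is semidefinite representable (SDr), and every SDr set is semialgebraic.

If a nonempty set is CQr with size $s$, then its cone of valid linear inequalities is CQr with size at most $s+1$. To see this, replace $\mathbb L^s$ by its smallest face containing all feasible slack vectors, and apply conic duality. Hence $U$ is CQr if and only if $R$ is, and their minimal sizes differ by at most one. By quantifier elimination, $U$ is semialgebraic if and only if $R$ is. We therefore work with $U$.

**Proposition 1 (Scheiderer 2021, Theorem 0.1 and Proposition 1.6).** *Every closed convex semialgebraic subset of $\mathbb R^2$ is CQr. The convex hull of finitely many CQr sets is CQr.*

The second statement gives a *localization principle*, in the manner of Helton and Nie (2009). A compact convex set is CQr if each of its points has a relative neighborhood that is a finite union of CQr sets.

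A *Nash* function is a real analytic function that is algebraic. Locally, this is the same as being analytic and semialgebraic. For standard facts on these functions we refer to Bochnak et al. (1998). The next lemma is a local version of the theorem of Scheiderer (2025). The appendix gives a direct proof.

**Lemma 1.** *If $f$ is Nash near $y_0$ and $\nabla^2f(y_0)$ is positive definite, then the epigraph of $f$ over a small box around $y_0$ is CQr.*

We also use nested approximation. Recall that algebraic power series are convergent.

**Proposition 2 (Popescu 1986; see Castro-Jiménez et al. 2019, Theorem 3.1).** *Consider a linear equation whose coefficients and right-hand side are real algebraic power series in variables $(y,s)$. Suppose it has a formal power series solution in which certain unknowns depend only on $y$. Then it has an algebraic power series solution with the same restriction that agrees with the formal solution to any prescribed order.*

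## 3. Introduction to Jacobi Functions

### 3.1. Definition and Basic Properties

A *Jacobi function* is a function

$$h(u)=\frac{\operatorname{sn}(cu,k)}{c},\qquad c\ge0,\quad 0\le k\le1,$$

where $h(u)=u$ for $c=0$. It is meromorphic on $\mathbb C$ and analytic on $\mathbb R$. It satisfies $h(0)=0$, $h'(0)=1$, and

$$(h')^2=(1-c^2h^2)(1-k^2c^2h^2),\qquad h(u+v)=\frac{h(u)h'(v)+h(v)h'(u)}{1-k^2c^4h(u)^2h(v)^2}. \tag{2}$$

**Definition 1.** The function ϕ is *of type $h$* if, for some $a\in\mathbb R$ and $\psi(t)=\phi(t)-at$, the function $h\circ\psi$ is semialgebraic on every compact subinterval of $\operatorname{dom}\phi$.

**Table 1. The Four Families**

| Family | Parameters | $h(u)$ |
|---|---|---|
| Algebraic | $c=0$ | $u$ |
| Logarithmic | $c>0,\ k=1$ | $\tanh(cu)/c$ |
| Circular | $c>0,\ k=0$ | $\sin(cu)/c$ |
| Elliptic | $c>0,\ 0<k<1$ | $\operatorname{sn}(cu,k)/c$ |

For $c>0$ the function $h$ is periodic, hence transcendental. Thus a nonaffine ϕ cannot belong both to the algebraic family and to another one.

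For nonconstant analytic or meromorphic functions of one variable, write $f\sim g$ if they are algebraically dependent over $\mathbb C$. This is an equivalence relation. Call an analytic function $f$, of one or several variables, *$h$-algebraic* if it is constant or $h\circ f$ is algebraic. We use three standard properties.

**(P1)** By (2), $h(ru+u_0)\sim h(u)$ for rational $r\ne0$. Also by (2), the $h$-algebraic functions form a vector space over $\mathbb Q$, and their derivatives are algebraic. Being $h$-algebraic is preserved by analytic continuation and by Nash substitutions. The notion is unchanged if $h$ is replaced by some $g\sim h$.

**(P2)** Let ψ be continuous on an interval, with $h\circ\psi$ semialgebraic. If $g\sim h$ is real analytic on the range of ψ, then $g\circ\psi$ is semialgebraic. Indeed, it is a continuous selection from a semialgebraic set with finite fibers.

**(P3)** If $f\sim g$ are meromorphic on $\mathbb C$ and ω is a period of $f$, then a positive integer multiple of ω is a period of $g$. Indeed, the functions $g(u+j\omega)$, $j\in\mathbb Z$, are all roots of one polynomial over $\mathbb C(f)$. In particular, if $c>0$, $r$ is real and $h(ru)\sim h(u)$, then $r$ is rational, because the periods of $h$ on a line through the origin form a cyclic group.

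### 3.2. Addition Laws

Weierstrass's theorem states the following. If $g$ is a nonconstant analytic germ at $0$ and $g(u+v)$ is algebraic over $\mathbb C(g(u),g(v))$, then $g\sim u$, or $g\sim\exp(bu)$, or $g\sim\wp_\Lambda$ for a lattice Λ. We need its real form.

**Proposition 3 (Weierstrass; see Madden and Stanton 1992).** *If such a germ $g$ is real, then $g\sim h$ for a Jacobi function $h$.*

To obtain this normalization, conjugate the algebraic relation and apply (P3). In the exponential case $\bar b/b$ is rational, so $b$ is real or purely imaginary. This gives $k=1$ or $k=0$. In the elliptic case $\Lambda\cap\bar\Lambda$ is a lattice, and it contains a real and a purely imaginary nonzero period. These are periods of $\operatorname{sn}(cu,k)$ for suitable $c$ and $k$, and elliptic functions with a common lattice are algebraically dependent.

Fix $h$, and let $\mathcal D$ be the set of derivatives of $h$-algebraic germs in one complex variable. By (P1), $\mathcal D$ is closed under rational linear combinations and analytic continuation.

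**Lemma 2.** *The rational functions in $\mathcal D$ are:*

1. *those with all residues zero, if $c=0$;*
2. *the sums $\sum_jr_j/(x-x_j)$ with all $br_j\in\mathbb Q$, if $h\sim\exp(bu)$;*
3. *only the zero function, if $h$ is elliptic.*

**Proof of Lemma 2.** The first case is immediate. In the second case, the listed sums $r$ make $\exp(b\int r)$ algebraic. Conversely, Puiseux expansions show that a rational logarithmic derivative of an algebraic function vanishes at infinity and has only simple poles, with rational residues.

In the third case, let $r\neq0$ be rational. The differential $r\,dx$ has a pole on the Riemann sphere, and $\int r$ is unbounded along a ray ending at that pole. If $h(\int r)$ were algebraic, it would have a limit on the sphere along the ray. This is impossible, because the preimage of a small disc under an elliptic function has bounded components. Q.E.D.

The next lemma produces the linear term in Definition 1.

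**Lemma 3.** *Let $F$ be real analytic at $0$. If $F(x+y)-F(x)-F(y)$ is $h$-algebraic, then $F(x)-ax$ is $h$-algebraic for some $a\in\mathbb R$.*

**Proof of Lemma 3.** Put $f=F'$. By (P1), $f(x+y)-f(x)$ is algebraic, and setting $x=0$ shows that $f$ is algebraic. Let $S\subset\mathbb C$ be a finite set outside which all branches of $f$ are regular. The mean $r$ of these branches is a real rational function with poles in $S$.

Fix a small real $y\ne0$ such that $S$ and $S-y$ are disjoint, and a small base point outside both sets. As a germ in $x$ we have $f(x+y)-f(x)\in\mathcal D$.

Continue this germ along a loop that travels to a point of $S-y$, circles it, and returns along the same path, avoiding both sets. The branch $f(x)$ is unchanged. Such loops generate the fundamental group of $\mathbb C\setminus(S-y)$, so their products reach every branch of $f(x+y)$. Averaging over these branches gives

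$$r(x+y)-f(x)\in\mathcal D.$$

Continuing along arbitrary loops and averaging again gives $\Delta(x):=r(x+y)-r(x)\in\mathcal D$. By subtraction, $f-r\in\mathcal D$.

At the points of $S$, the principal parts of $r$ are those of $-\Delta$. If $c=0$, Lemma 2 therefore gives $r\in\mathcal D$, and we take $a=0$. If $c>0$, Lemma 2 shows that Δ has no polynomial part. The polynomial part of $r$ is then a real constant $a$, and Lemma 2 gives $r-a\in\mathcal D$. In both cases $f-a\in\mathcal D$. Q.E.D.

## 4. Classification of Conic Quadratic Robust Counterparts

We prove the following two theorems.

**Theorem 1.** *For a convex function $\phi:(0,\infty)\to\mathbb R$ with $\phi(1)=0$, the following are equivalent.*

(a) *$R(q,\rho)$ is CQr for all $m$, all rational $q>0$ and all $\rho>0$.*

(b) *$R(e/m,\rho)$ is SDr for all $m$ and all $\rho>0$.*

(c) *$U(e/m,\rho)$ is semialgebraic for all $m$ and all $\rho>0$.*

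(d) *ϕ is of type $h$ for some Jacobi function $h$.*

**Theorem 2.** *Let ϕ be analytic on $(0,\infty)$ and not affine. Let $m\ge5$, and suppose that $U(q,\rho)$ is not the whole probability simplex. Then the following are equivalent.*

(a) *$R(q,\rho)$ is CQr.*

(b) *$U(q,\rho)$ is semialgebraic.*

(c) *ϕ is of type $h$ for some Jacobi function $h$, and either $c=0$ or $q$ is rational.*

### 4.1. Necessity

The main step is local.

**Proposition 4.** *Let $m\ge5$. Let $F_1,\dots,F_m$ be real analytic at $0$, with $F_i(0)=0$ and with $F_1'(0),\dots,F_5'(0)$ distinct. Suppose that*

$$\Big\{x\ \Big|\ \sum_ix_i=0,\ \sum_iF_i(x_i)=0\Big\} \tag{3}$$

*is semialgebraic in a box around $0$. Then there are a Jacobi function $h$ and a real number $a$ such that every $F_i(x)-ax$ is $h$-algebraic.*

**Proof of Proposition 4.** All germs in this proof send $0$ to $0$. Put $\gamma_i(x)=(x,F_i(x))$ and

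$$\Gamma(x_4,x_5)=-\gamma_4(x_4)-\gamma_5(x_5).$$

The map Γ is locally invertible. Call an analytic germ $f$ with values in $\mathbb R^2$ *admissible* if $\Gamma^{-1}\circ f$ is Nash. Nash substitutions preserve admissibility, and Γ is admissible. The germ $\sum_{i\ne4,5}\gamma_i(x_i)$ is also admissible, because (3) is the graph of its composition with $\Gamma^{-1}$.

We first show that the admissible germs form a group under addition. Let $\{i,j,l\}=\{1,2,3\}$. The germ $\gamma_i(x)+\gamma_j(x')$ is admissible and invertible. Hence every admissible $f$ can be written as $\gamma_i\circ\nu+\gamma_j\circ\nu'$ with $\nu,\nu'$ Nash. It follows that $f+\gamma_l(x)$ is admissible, where $x$ is a new variable.

Apply this with $l=1$ and then with $l=2$. Since a second admissible germ has the form $\gamma_1\circ\nu+\gamma_2\circ\nu'$, sums of admissible germs are admissible. Moreover, $\xi=\Gamma^{-1}(-f)$ solves the nonsingular Nash equation $\Gamma^{-1}(f+\Gamma(\xi))=0$, so $-f$ is admissible. In particular, every $\gamma_i$ is admissible.

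Next write $\Gamma(x,-x)=(0,\ell(x))$. We have $\ell'(0)\ne0$, and we put $g=\ell^{-1}$. A germ $(0,f)$ is admissible exactly when $g\circ f$ is Nash. By the group property, $g(\ell(x)+\ell(y))$ is Nash. This is an algebraic addition law for $g$, so Proposition 3 gives $g\sim h$. Consequently,

$$(0,f)\text{ is admissible}\iff f\text{ is $h$-algebraic}. \tag{4}$$

The germ $\gamma_1(x+y)-\gamma_1(x)-\gamma_1(y)$ is admissible and has first coordinate zero. By (4) and Lemma 3, $(0,F_1(x)-ax)$ is admissible for some real $a$. Subtracting it from $\gamma_1$ shows that $(x,ax)$ is admissible. Hence $(0,F_i(x)-ax)$ is admissible for every $i$, and (4) finishes the proof. Q.E.D.

### 4.2. Sufficiency

The converse also reduces to a local statement.

**Proposition 5.** *Let $f_1,\dots,f_m$ be continuous and convex on $[0,\varepsilon_0]$, with $f_i(0)=0$ and $h\circ f_i$ semialgebraic. Then, for small $\varepsilon>0$, the following set is CQr:*

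$$\Big\{x\in[0,\varepsilon]^m\ \Big|\ \sum_if_i(x_i)\le0\Big\}. \tag{5}$$

The idea is to move all singular or degenerate behavior into convex algebraic functions of one variable, and then to couple these functions by one strongly convex Nash inequality.

**Proof of Proposition 5.** By Puiseux's theorem there is an integer $n$ such that every $h(f_i(s_i^n))$ is an algebraic power series in $s_i\ge0$. Since $h$ is invertible at $0$, the series $\sum_if_i(s_i^n)$ is convergent. By (P1),

$$P(s):=h\Big(\sum_if_i(s_i^n)\Big)=V(s)\sum_if_i(s_i^n)$$

is an algebraic power series. Here $V$ is a convergent series with $V(0)=1$.

Write $f_i(x)=b_ix+\bar f_i(x)$, where $b_i$ is the coefficient of $x$ in the Puiseux expansion. Fix an index $i$ with $\bar f_i\not\equiv0$ near $0$. Its leading term is $\kappa x^r$, with $r=\nu/n\ne1$ for a positive integer ν. Convexity gives $\kappa r(r-1)>0$.

The space $s_i^\nu\mathbb R[[s_i]]/s_i^{3\nu}\mathbb R[[s_i]]$ has dimension $2\nu$. In the affine hyperplane where the coefficient of $s_i^\nu$ is κ, choose a full-dimensional simplex with barycenter $\bar f_i(s_i^n)$. Its vertices, represented by polynomials $g_{i1},\dots,g_{i,2\nu}$, form a basis of the space. Each function $g_{ij}(x^{1/n})$ has leading term $\kappa x^r$, so it is convex for small $x\ge0$.

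Coordinates in this basis vary continuously. For small $\delta>0$ we therefore have

$$\bar f_i(s_i^n)-\delta\sum_jg_{ij}^2\equiv\sum_j\alpha_{ij}g_{ij}\pmod{s_i^{3\nu}},\qquad\alpha_{ij}>0.$$

Every multiple of $s_i^{3\nu}$ equals $g_{i1}^2$ times the sum of a linear combination of the $g_{ij}$ and another multiple of $s_i^{3\nu}$. By iteration, the remainder in the congruence is a formal series of order at least three in the $g_{ij}$.

Now sum over $i$, and introduce one variable $y_{ij}$ for each $g_{ij}$. (If there are none, (5) is a polytope.) We obtain a formal series

$$E(y)=\sum_{ij}\alpha_{ij}y_{ij}+\delta\|y\|^2+\text{terms of order at least three}$$

with $E(g(s))=\sum_i\bar f_i(s_i^n)$. Thus the linear equation

$$\sum_ib_is_i^n+E(y)=W_0(y,s)P(s)+\sum_{ij}W_{ij}(y,s)\big(y_{ij}-g_{ij}(s_i)\big) \tag{6}$$

in the unknowns $E,W_0,W_{ij}$ has a formal solution with $W_0=1/V$.

Its coefficients are algebraic. By Proposition 2 it has an algebraic solution $\hat E(y),\hat W_0,\hat W_{ij}$ that agrees with the formal one through order two. On a small box $B$ around $0$, the function $\hat E$ is increasing in each variable, and by Lemma 1 it has a CQr epigraph.

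Substitute $y=g(s)$ in (6). Since $\hat W_0(0)=1$, the expression $\sum_ib_is_i^n+\hat E(g(s))$ has the same sign as $\sum_if_i(s_i^n)$ for small $s$. Hence, for small ε, a point $x\in[0,\varepsilon]^m$ lies in (5) if and only if some $y\in B$ satisfies

$$\begin{cases}b^Tx+\hat E(y)\le0,\\ y_{ij}\ge g_{ij}(x_i^{1/n}),\quad\forall i,j.\end{cases}$$

The constraints in the second line are CQr by Proposition 1. Q.E.D.

### 4.3. Proofs of the Theorems

**Proof of Theorem 1.** The implications (a)⇒(b)⇒(c) follow from §2.

*(d)⇒(a).* We apply the localization principle at a point $p\in U(q,\rho)$. If $I_\phi(p,q)<\rho$, then $U$ coincides with the simplex near $p$. Otherwise put $t_i=p_i/q_i$, choose signs, and define

$$f_i(x)=q_i\big(\psi(t_i\pm x)-\psi(t_i)\big),$$

using only the plus sign if $t_i=0$. Because $q_i$ is rational, (P1) and (P2) show that $h\circ f_i$ is semialgebraic. The linear term $at$ contributes a constant on the simplex. So the part of $U$ near $p$ with the chosen signs is an affine image of a hyperplane section of (5). Proposition 5 applies to each of the finitely many sign choices. If $c=0$, this argument works for every real $q$.

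*(c)⇒(d).* We may assume that ϕ is not affine. Put $\gamma(t)=(t,\phi(t))$.

*Step 1. For all $n$ and $\zeta\in\mathbb R^2$, the set*

$$Z_n(\zeta)=\Big\{t\in(0,\infty)^n\ \Big|\ \sum_i\gamma(t_i)=\zeta\Big\}$$

*is semialgebraic.* If it is nonempty, take one of its points. Append positive coordinates so that the resulting vector has mean one and ϕ is not affine between its smallest and largest entries. The mean ρ of ϕ over this vector is then positive.

Fixing the appended coordinates in the corresponding uniform ball shows that

$$\Big\{t>0\ \Big|\ \sum_it_i=\zeta_1,\ \sum_i\phi(t_i)\le\zeta_2\Big\}$$

is semialgebraic. By convexity, $Z_n(\zeta)$ is either this set or its boundary within the open simplex $\{t>0\mid\sum_it_i=\zeta_1\}$.

*Step 2. The right derivative $\phi'_+$ is semialgebraic near every $t_0>0$.* Choose points $\sigma_1,\sigma_2$ at which ϕ is differentiable, with slopes $b_1\ne b_2$. On a small open box $B$ around $(\sigma_1,\sigma_2)$, the map $(u,v)\mapsto\gamma(u)+\gamma(v)$ is injective, because the secant slopes of ϕ on the two intervals are different. By invariance of domain it has a continuous inverse Θ near $\zeta_0=\gamma(\sigma_1)+\gamma(\sigma_2)$.

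For any $t_0\in\operatorname{dom}\phi$, the map

$$w(t)=\Theta\big(\zeta_0+\gamma(t_0)-\gamma(t)\big) \tag{7}$$

is semialgebraic near $t_0$, since for $t>0$ its graph is the part of $Z_3(\zeta_0+\gamma(t_0))$ in a box.

Let $t_0>0$. For $t,t'$ near $t_0$, put $(u,v)=\Theta(\zeta_0+\gamma(t)-\gamma(t'))$. This pair is the unique point of $B$ with

$$(t',u,v,w(t))\in Z_5\big(2\zeta_0+\gamma(t_0)\big).$$

So $u(t,t')$ is semialgebraic. A first-order expansion of the two defining equations gives

$$\lim_{\delta\downarrow0}\frac{u(t,t+\delta)-\sigma_1}{\delta}=\frac{\phi'_+(t)-b_2}{b_2-b_1}.$$

Limits of semialgebraic families are semialgebraic, which proves the claim.

*Step 3.* If $\phi'_+$ takes finitely many values, then ϕ is piecewise linear and (d) holds with $c=0$. Otherwise, Step 2 shows that ϕ is analytic outside a locally finite subset of $(0,\infty)$. We can then choose points of analyticity $\sigma_1,\dots,\sigma_5$ with distinct slopes.

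By Step 1, Proposition 4 applies to $F_i(x)=\phi(\sigma_i+x)-\phi(\sigma_i)$. It gives $h$ and $a$ such that $\psi=\phi-at$ is $h$-algebraic near $\sigma_1$ and $\sigma_2$. Use these two points in (7). Near any $t_0\in\operatorname{dom}\phi$ we have

$$h(\psi(t))=h\big(C-\psi(w_1(t))-\psi(w_2(t))\big)$$

for a constant $C$. By (P1), the right-hand side is a Nash function of the semialgebraic map $w$. Thus $h\circ\psi$ is semialgebraic near every point of $\operatorname{dom}\phi$, and (d) follows by compactness. Q.E.D.

**Proof of Theorem 2.** The implications (c)⇒(a)⇒(b) have been shown above. Assume (b).

The function ϕ is strictly convex. The level set $I_\phi(p,q)=\rho$ in the open simplex is the boundary of $U$ there, so it is semialgebraic. Because $U$ is not the whole simplex, this level set meets all rays from $q$ in some open set of directions. It therefore contains a point with distinct ratios $t_i=p_i/q_i$.

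Apply Proposition 4 to

$$F_i(x)=q_i\phi(t_i+x/q_i)-q_i\phi(t_i).$$

We obtain $h$ and $a$ such that $q_i\psi$ is $h$-algebraic near $t_i$. By analytic continuation this holds on all of $(0,\infty)$.

Since ψ is not constant, it follows that $h(q_iu)\sim h(q_ju)$ for all $i,j$. If $c>0$, then (P3) shows that all ratios $q_i/q_j$ are rational, so $q$ is rational. Whether $c=0$ or $c>0$, the function ψ is now $h$-algebraic on $(0,\infty)$. Hence $h\circ\psi$ is semialgebraic on $\operatorname{dom}\phi$. Q.E.D.

We give two corollaries. The first concerns the adjoint $\tilde\phi(t)=t\phi(1/t)$, which interchanges $p$ and $q$. It shows that the transcendental families contain no nontrivial symmetric divergence.

**Corollary 1.** *If both ϕ and $\tilde\phi$ satisfy the conditions of Theorem 1, then ϕ is semialgebraic on compact subintervals of $(0,\infty)$.*

**Proof of Corollary 1.** By Step 2, both derivatives are semialgebraic on such intervals. Outside a finite set we have $\phi(t)=t\phi'(t)+\tilde\phi'(1/t)$. Q.E.D.

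The second is a test by partial fractions.

**Corollary 2.** *Let $\phi'$ be a rational function. Then ϕ satisfies the conditions of Theorem 1 if and only if either all residues of $\phi'$ vanish, or $\phi'(t)=a+\sum_jr_j/(t-t_j)$ with nonzero residues whose ratios are all rational.*

**Proof of Corollary 2.** Apply Lemma 2. In the second case the set of residues is closed under conjugation. Hence $r_1$ is real or purely imaginary, and we can take $b=1/r_1$. Q.E.D.

## 5. Size of the Robust Counterpart

Localization gives no useful bound on the number of cones. In this section we obtain such bounds under further assumptions.

**Theorem 3.** *Suppose that $h\circ\psi$ is semialgebraic on all of $\operatorname{dom}\phi$, where $\psi=\phi-at$. The following hold with constants that depend only on ϕ.*

1. *If $c=0$, then every $R(q,\rho)$ has a representation of size $O(m)$.*
2. *Let $c>0$, and let ϕ be strongly convex on every bounded subinterval of $(0,\infty)$. If $q_i=n_i/N$ with positive integers $n_i$, then $R(q,\rho)$ has a representation of size $O(m\log(2N/m))$.*
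3. *Let $c>0$, and let ϕ be analytic and not affine. There is a $\rho_0>0$ such that, for $\rho<\rho_0$, $n\ge m\ge4$ and $q=(1,\dots,1,n,n)/N$, every representation of $R(q,\rho)$ has size $\Omega(m+\log N)$.*

The upper bound uses the familiar binary tree for geometric means. For the circular and elliptic families we need a substitute for the geometric mean of two numbers. It is supplied by the next lemma, which is proved in the appendix.

**Lemma 4.** *Let $J$ be a compact interval and $\kappa>0$. There is a function $g\sim h$, analytic near $J$, with $g'>0$ and $-g''\le\kappa g'$, such that*

$$M(y_1,y_2)=g\Big(\tfrac12g^{-1}(y_1)+\tfrac12g^{-1}(y_2)\Big) \tag{8}$$

*has a CQr epigraph over $g(J)^2$.*

**Proof of Theorem 3.** *Part 1.* Use $m$ copies of the epigraph of ϕ, which is CQr by Proposition 1.

*Part 2.* Outside a finite set, ψ is analytic and, by (2), $\psi'$ is semialgebraic. We claim that outside this set

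$$\psi''\ge\kappa(\psi')^2\quad\text{for some }\kappa>0. \tag{9}$$

If $k<1$, then ψ is bounded, since otherwise $h\circ\psi$ would have infinitely many isolated zeros. If $k=1$, then $2c\psi$ is the logarithm of a semialgebraic function. In both cases $\psi=O(|\log t|)$ at $0$ and at ∞.

The leading Puiseux term of $\psi'$ is therefore a multiple of $t^{-\beta}$, with $\beta\le1$ at $0$ and $\beta\ge1$ at ∞. If $\beta\ne0$, then $(\psi')^2/\psi''=O(t^{1-\beta})$ is bounded at that end. If $\beta=0$ at the origin, and also on compact subintervals, $\psi'$ is bounded and strong convexity bounds the ratio. This proves (9).

If $k<1$, let $J$ be the closure of the range of ψ and take $g$ from Lemma 4. If $k=1$, decrease κ to a rational multiple of $c$, and take $g(u)=-\exp(-\kappa u)$ on $J=\mathbb R\cup\{+\infty\}$. In that case $M(y_1,y_2)=-\sqrt{y_1y_2}$ on $(-\infty,0]^2$.

In both cases $M$ is nondecreasing and has a CQr epigraph. The function $g\circ\psi$ is semialgebraic by (P2). It is convex, because (9) makes its second derivative nonnegative and its first derivative can only jump upward. So its epigraph is CQr by Proposition 1. These two epigraphs depend only on ϕ.

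Put $u_0=\rho-a>\psi(1)$ and $u_i=\psi(p_i/q_i)$. If $u_0\notin J$, then $U$ is the simplex. Otherwise let $L=\lceil\log_2N\rceil$ and $n_0=2^L-N$. On the simplex, the divergence constraint reads

$$2^{-L}\sum_{i=0}^mn_iu_i\le u_0. \tag{10}$$

For each power $2^j$ in the binary expansion of $n_i$, create a leaf of weight $2^j$, with a variable $y\in g(J)$ and the constraint $y\ge g(u_i)$. As long as several nodes remain, the two smallest weights are equal, because the total is $2^L$. Merge two such nodes, with variables $y',y''$, into a node of double weight, with a variable $y\in g(J)$ and the constraint $y\ge M(y',y'')$. At the root impose $y\le g(u_0)$.

By (8) and monotonicity, this system is feasible exactly when (10) holds. The number of leaves is at most

$$L+\sum_{i=1}^m(1+\log_2n_i)\le2m\log_2(2N/m),$$

and each node uses a bounded number of cones.

*Part 3.* We bound the degree of the boundary, a method used by Gouveia et al. (2013). Suppose that $U$ has a representation of size $s$. Since $U$ is bounded, its points are affine functions of the slack vector in $\mathbb R^{3s}$. Thus $3s\ge m-1$. Moreover, every planar section of $U$ is described by quadratic inequalities with $3s$ existentially quantified variables. Quantifier elimination describes it by polynomials of degree $2^{O(s)}$ (Basu et al. 2006, Theorem 14.16).

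The function $A(u)=\phi(1+u)+\phi(1-u)$ is $h$-algebraic and strictly increasing on $[0,1/2]$. Put $\rho_0=A(1/2)/3$, and consider the section

$$(p_i/q_i)_i=(1+u,1-u,1,\dots,1,1+v,1-v).$$

Since $N\le3n$, its boundary contains an analytic arc $A(u)+nA(v)=N\rho$ with $0<u,v<1/2$. A nonzero polynomial of degree $d\le2^{O(s)}$ vanishes on this arc.

Parameterize the arc by $w=A(v)$, and put

$$X=h(w)=h(A(v)),\qquad Y=h(N\rho-nw)=h(A(u)).$$

Let $D$ be the degree of the irreducible equation of the graph of $h\circ A$. Adjoining $u$, $v$ and $X$ in turn to $\mathbb C(Y)$ shows that $X$ has degree at most $D^2d$ over $\mathbb C(Y)$.

On the other hand, let $\omega\neq0$ generate the periods of $h$ on a line. The shift $w\mapsto w+\omega/n$ fixes $Y$. The $n$ distinct functions $h(w+j\omega/n)$, $0\le j<n$, are therefore roots of the minimal polynomial of $X$. Hence $n\le D^22^{O(s)}$, so $\log N=O(s)$. Q.E.D.

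## 6. Examples

### 6.1. Particular Divergences

Table 2 applies Theorem 2 to several analytic divergences.

**Table 2. Exact Conic Quadratic Representability**

| Divergence | Family | Counterpart is CQr for |
|---|---|---|
| $\chi^2$, modified $\chi^2$, Hellinger | Algebraic | every $q$ |
| Cressie–Read, rational $\theta\ne0,1$ | Algebraic | every $q$ |
| Burg entropy | Logarithmic | exactly the rational $q$ |
| $\phi(t)=(t-1+\pi)/4-\arctan\sqrt t$ | Circular | exactly the rational $q$ |
| The function (1) | Elliptic | exactly the rational $q$ |
| Kullback–Leibler, J, Jensen–Shannon | None | no $q$ |
| Cressie–Read, irrational θ | None | no $q$ |
| Burg plus modified $\chi^2$ | None | no $q$ |

*Note.* Here $m\ge5$, $q>0$, and the ball is not the whole simplex. In the cases that are not CQr, the counterpart is not SDr either.

The circular and elliptic rows follow from (P2) and the identities

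$$\sin(\arctan\sqrt t)=\sqrt{\frac t{1+t}},\qquad \operatorname{sn}\Big(\int_0^t\frac{ds}{\sqrt{s^3+s}},\frac1{\sqrt2}\Big)=\frac{2\sqrt t}{1+t}.$$

Both of these divergences satisfy the assumptions of parts 2 and 3 of Theorem 3. In the next two rows $\phi'$ is transcendental, which (P1) excludes. The last row follows from Corollary 2.

The entries "CQP" for the Cressie–Read divergence and the χ-divergence of order θ in Table 4 of Ben-Tal et al. (2013) therefore require rational θ. For the χ-divergence this follows from Theorem 1.

### 6.2. Five Scenarios Are Needed

Theorem 2 fails for $m=4$. Let

$$f(x)=-50\log x+\frac{x^3}3-4x^2-\frac{15}x,\qquad\phi(t)=f(t+1)-f(2).$$

For $x\ge1$ we have $x^2f''(x)=50+2x^3-8x^2-30/x>0$, because $2x^3-8x^2>-19$. So ϕ is analytic and strictly convex. By Corollary 2 it belongs to none of the four families.

For four positive numbers with sum $S$ and product Π, Newton's identities give

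$$\sum_{i=1}^4\Big(\frac{x_i^3}3-\frac{Sx_i^2}2-\frac\Pi{x_i}\Big)=-\frac{S^3}6.$$

Take $q=e/4$ and $x_i=1+4p_i$, so that $S=8$. By the identity, on the surface $\Pi=15$ the divergence has the constant value

$$\rho=\tfrac{25}2\log\tfrac{16}{15}-\tfrac12>0.$$

Along each ray from $q$ the divergence strictly increases. The product Π strictly decreases, from $16$ to at most $(7/3)^3<15$ at the boundary of the simplex. Hence

$$U(q,\rho)=\Big\{p\ge0\ \Big|\ e^Tp=1,\ \prod_i(1+4p_i)\ge15\Big\},$$

which is a proper CQr subset of the simplex.

## 7. Concluding Remarks

We have shown that exact conic quadratic tractability of empirical ϕ-divergence constraints is governed by algebraic addition laws. The geometric mean behind the Burg entropy is one of three transcendental instances, and there are no others. The negative results concern exact representations only. They leave self-concordant barriers and semidefinite approximations (Fawzi et al. 2019) available.

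Two questions remain open. First, without strong convexity Theorem 1 still gives a representation, but for the transcendental families we do not know whether one of polynomial size always exists. Second, when parts 2 and 3 of Theorem 3 both apply, they show that the worst-case size has order $\log N$ for fixed $m\ge4$. They do not determine the joint dependence on $m$ and $N$.

## Appendix. Two Conic Constructions

**Proof of Lemma 1.** We may take $y_0=0$ and $f(0)=0$.

First let $f$ be a polynomial. Powers of linear forms span the homogeneous polynomials, so

$$f=\text{linear part}+Q+\sum_j\kappa_j\ell_j^{d_j},$$

with $Q$ a positive definite quadratic form, $\ell_j$ linear and $d_j\ge3$. For small $\delta>0$, the form $Q-\delta\sum_j\ell_j^2$ is convex. Each function $\delta u^2+\kappa_ju^{d_j}$ is convex near $0$, and Proposition 1 represents its epigraph there. Adding these functions proves the polynomial case.

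Now let $f$ be Nash. By the Artin–Mazur description (Bochnak et al. 1998, §8.4), there are Nash germs $w_1=f,w_2,\dots,w_r$, vanishing at $0$, that solve a square polynomial system $H(y,w)=0$ with $\partial_wH(0)$ invertible. For small $\delta>0$, change coordinates to

$$v_j=w_1/r+\delta w_j\quad(j\ge2),\qquad v_1=w_1-\sum_{j\ge2}v_j.$$

Then $f=e^Tv(y)$, and every $v_j(y)$ has a positive definite Hessian at $0$. Multiply $H$ by a matrix so that $\partial_vH(0)$ is the identity.

Differentiating $H(y,v(y))=0$ twice shows that $-\nabla^2H_j(0)$ is positive definite on the kernel of $DH(0)$. For large $A$, all the polynomials

$$C_j=-H_j+A\|H\|^2$$

therefore have positive definite Hessians at $0$. By the polynomial case, the constraints $C_j\le0$ are CQr in a small box.

These constraints hold at $v=v(y)$, and they imply $H\ge0$. Near $0$ we can write $v-v(y)=B(y,v)H(y,v)$, where the matrix $B$ is close to the identity. Then $e^TB>0$, so $H\ge0$ implies $e^Tv\ge f(y)$. Thus, for $y$ in a smaller box, $f(y)\le z$ holds exactly when some $v$ in the box satisfies $e^Tv\le z$ and $C_j(y,v)\le0$ for all $j$. Q.E.D.

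**Proof of Lemma 4.** Work on a compact neighborhood of $J$. For large $C$, choose $g_0$ with $g_0'>0$ and $-g_0'/g_0''=C-u^2>1/\kappa$. For a large integer $n$, the function $h(u/n)$ has positive derivative on this neighborhood. We can therefore approximate $g_0$ in $C^4$ by a polynomial $g$ in $h(u/n)$. Then $g\sim h$ and $g'>0$, and the function $T=-g'/g''$ satisfies

$$T>1/\kappa,\qquad T''<0.$$

By (P1), $M$ is Nash.

Concavity of $T$ is the classical condition for convexity of the mean (8); see Hardy et al. (1952) and Ben-Tal and Teboulle (1986). We need the strict form. Put $u_j=g^{-1}(y_j)$ and $u=(u_1+u_2)/2$. Along a line in $(y_1,y_2)$,

$$\ddot M=g'(u)\Big(\frac{\dot u_1^2}{2T(u_1)}+\frac{\dot u_2^2}{2T(u_2)}-\frac{\dot u^2}{T(u)}\Big).$$

By the Cauchy–Schwarz inequality and strict concavity of $T$, the function $M$ is convex and its Hessian is positive definite when $y_1\ne y_2$. Lemma 1 gives a local representation at those points.

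Near a diagonal point $(\mu_0,\mu_0)$, write $(y_1,y_2)=(\mu+\delta,\mu-\delta)$. Then $M-\mu$ is a Nash function of $(\mu,\delta^2)$, and

$$M-\mu=\frac{\delta^2}{2r(\mu)}+O(\delta^4),\qquad r=(Tg')\circ g^{-1}.$$

Here $r>0$ and $r''=(T''/g')\circ g^{-1}<0$. Solving for $\delta^2$ gives a Nash function $G$ with $G(\mu,0)=2r(\mu)$ such that, locally,

$$M\le\mu+w\iff\delta^2\le wG(\mu,w).$$

Put

$$\theta(z)=z+z^2-Az^3,\qquad\hat G(\mu,z)=(1+z-Az^2)\,G(\mu,\theta(z)),$$

so that $z\hat G(\mu,z)=\theta(z)G(\mu,\theta(z))$. At $(\mu_0,0)$ we have $\hat G_{\mu\mu}=2r''<0$, the entry $\hat G_{\mu z}$ is independent of $A$, and $\hat G_{zz}\to-\infty$ as $A\to\infty$. Fix $A$ so that this Hessian is negative definite.

The function θ is increasing and convex on a small interval $[0,\eta]$. For $(\mu,\delta)$ near $(\mu_0,0)$, the inequality $M\le y$ holds if and only if there are $z\in[0,\eta]$ and $v\ge0$ with

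$$\begin{cases}\mu+\theta(z)\le y,\\ v\le\hat G(\mu,z),\\ \delta^2\le zv.\end{cases}$$

Indeed, the last two constraints imply $M\le\mu+\theta(z)$. Conversely, we can take $z=\theta^{-1}(M-\mu)$ and $v=\hat G(\mu,z)$. The first two constraints are CQr by Lemma 1, and the third is a rotated Lorentz cone.

The localization principle now shows that the compact convex set $\{(y_1,y_2,y)\in g(J)^3\mid M(y_1,y_2)\le y\}$ is CQr. Adding a vertical ray gives the epigraph. Q.E.D.
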